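\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Minimax rates in changepoint testing:\\ a reduction for every model, and the rate at every covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a change at an unknown location among $n$ independent observations. Our first contribution is to show that, in every model with i.i.d.\ segments, this problem is equivalent to a family of two-sample problems whose levels $\alpha_t$ make $\sum_t\alpha_t/t$ small at each null distribution. The equivalence is non-asymptotic, allows arbitrary nuisance parameters, and loses an arbitrarily small fraction of the signal strength. It explains why an iterated logarithm appears in unrelated changepoint problems, and also why it can be absent. Our second contribution is the minimax rate for a change in covariance at every baseline matrix $\Sigma$. In the operator norm the rate is $\Tr(\Sigma^2)\vee\op{\Sigma}^2\log\log(8n)$, regardless of the dimension, and we obtain it for all even Schatten norms as well. As our third contribution, we attain all these rates with one polynomial-time test, which is valid for any i.i.d.\ data and needs only four moments for its power.
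\end{abstract}

\section{Introduction}
Changepoint analysis begins with the question of whether the distribution of a data sequence has changed at all. If the location of the change were known, this would be a two-sample problem. Minimax theory measures how much harder the problem becomes when the location is unknown.

So far the answer has been worked out one model at a time. For a dense change in a $p$-dimensional Gaussian mean, \citet{liu} obtain the testing rate $\sqrt{p\log\log(8n)}\vee\log\log(8n)$. \citet{verzelen} give sharp constants for $p=1$, and \citet{li} treat heavy-tailed noise. \citet{moen} obtains the rate $\log\log(8n)$ for a change in variance. For an $s$-sparse change in covariance, he obtains $s\log(ep/s)\vee\log\log(8n)$, provided that both segments are longer than this quantity. He points out that the univariate mean and variance problems share a rate although they are quite different, while their multivariate rates behave differently. This leads to two questions. Is there a principle that governs all of these rates? And what is the rate for a covariance change when the dimension exceeds the length of the segments?

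For the first question, one direction is standard: two-sample tests can be combined by a union bound, as \citet{pilliat} do in great generality. The converse has required a likelihood calculation tailored to each model. In sequential analysis, the iterated-logarithm lower bounds of \citet{farrell} and \citet{duchi} use one-dimensional families, and so cannot produce rates such as $\sqrt{p\log\log(8n)}$. Model-free reductions between testing problems without changepoints are given by \citet{gerber}.

For the second question, the guarantees of \citet{moen} and \citet{wang} scale with $p\op{\Sigma}^2$, where $\Sigma$ is the covariance of the data. The squared error of the sample covariance matrix scales with the smaller quantity $\op{\Sigma}\Tr(\Sigma)$ \citep{kl}. At a known location and a fixed level, the Frobenius-norm test of \citet{lichen} has a noise level governed by $\Tr(\Sigma^2)$, and \citet{caima} prove the optimality of a related test at $\Sigma=I$. These results do not give the changepoint rate at a general $\Sigma$.

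In this paper we address both questions. Let $\Delta$ denote the length of the shorter segment, and let the signal strength be $\Delta$ times an arbitrary measure of the size of the change. In Section~\ref{sec:general} we show that changepoint testing is possible if and only if there are powerful two-sample tests, comparing $t$ observations with a reference sample of size of order $n$, whose levels $\alpha_t(P)$ make
\begin{equation}\label{eq:series}
\sup_P\ \sum_{t\le n/2}\frac{\alpha_t(P)}{t}
\end{equation}
small. Here $P$ ranges over the null distributions. Thus a weighted union bound is optimal in every model. When the same null distribution is least favorable at all scales, the changepoint boundary is the two-sample boundary at level $1/\log n$. We also exhibit a variance problem in which this simpler rule fails and the iterated logarithm disappears. The main tool is a Hardy inequality for random permutations.

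In Section~\ref{sec:cov} we consider a change of covariance between $\Sigma$ and $\Sigma+D$, measured in the Schatten norm $\norm{D}_q$, with $q$ even or infinite. For Gaussian data and every $\Sigma$, we show that the minimax rate for $\Delta\norm{D}_q^2$ is
\begin{equation}\label{eq:introrate}
\Tr(\Sigma^2)\{\log\log(8n)\}^{1/q}\ \vee\ \op{\Sigma}^2\log\log(8n).
\end{equation}
The multiplicative form found by \citet{liu} and the additive form found by \citet{moen} are the two ends, $q=2$ and $q=\infty$, of this formula. Under a fourth moment condition alone, the rate is \eqref{eq:introrate} with $\op{\Sigma}$ replaced by $\norm{\Sigma}_q$. A single polynomial-time test attains all of these rates as soon as $\Delta$ exceeds a constant.

Proofs are given in Section~\ref{sec:proofs} and auxiliary lemmas in Section~\ref{sec:aux}. Our notation is as follows. We write $[n]=\{1,\dots,n\}$ and $x_+=x\vee0$. A test is a measurable function with values in $[0,1]$. We write $Q^tP^m$ for the law of $t$ draws from $Q$ followed by $m$ draws from $P$, all independent, and $Q^tP^m\psi$ for the expectation of $\psi$ under this law. For a matrix $A$, $\norm{A}_q$ is the $\ell_q$ norm of its singular values, so that $\norm{A}_2$ is the Frobenius norm and $\norm{A}_\infty=\op{A}$. We let $\mathfrak S_m$ denote the permutations of $[m]$. A supremum over the empty set is zero.

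\section{Results for general models}\label{sec:general}
Let $\mathcal P$ be any set of distributions on a measurable space $\mathcal X$. Let $d(Q,P)\in[0,\infty]$ be any function of a distribution $Q$ and of $P\in\mathcal P$. Structural constraints, such as sparsity of the change, are imposed by setting $d=0$ when they fail. For $\rho>0$, define
\[
\mathcal A_t(\rho)=\{(Q,P)\ ;\ P\in\mathcal P,\ t\,d(Q,P)\ge\rho\}.
\]
Fix an integer $1\le h\le n/2$, the largest length allowed for the shorter segment. The choice $h=\lfloor n/2\rfloor$ allows all changepoint locations. The minimax testing error is
\[
\mathcal M(\rho)=\inf_\psi\Big\{\sup_{P\in\mathcal P}P^n\psi+\max_{t\le h}\sup_{(Q,P)\in\mathcal A_t(\rho)}\big[Q^tP^{n-t}(1-\psi)\vee P^{n-t}Q^t(1-\psi)\big]\Big\}.
\]
We compare it with two-sample testing against a reference sample of size $m$. With $\phi_t$ ranging over tests on $\mathcal X^{t+m}$, define
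\[
\mathcal B(\rho,m)=\inf_{\phi_1,\dots,\phi_h}\Big\{\sup_{P\in\mathcal P}\sum_{t=1}^h\frac{P^{t+m}\phi_t}{t}+\max_{t\le h}\sup_{(Q,P)\in\mathcal A_t(\rho)}Q^tP^m(1-\phi_t)\Big\}.
\]
Each $\phi_t$ knows exactly which observations may come from $Q$. Our first main result compares the two errors.

\begin{theorem}\label{thm:general}
For every $\mathcal P$, $d$, $n$, $h$, $\rho$ and every $\epsilon\in(0,1)$,
\[
\frac1{10}\,\mathcal B(\rho,n+h)\ \le\ \mathcal M(\rho)\ \le\ \frac2\epsilon\,\mathcal B\big((1-\epsilon)\rho,\,n-h\big).
\]
\end{theorem}

The theorem requires no densities, moments, convexity or invariance. The constants multiply the testing error, while the signal strength changes only by the factor $1-\epsilon$. The threshold for consistent testing is therefore transferred together with its leading constant. The two reference samples differ in size by a factor of at most three, and by a factor $1+o(1)$ if $h=o(n)$.

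\subsection{Upper bound}
Given two-sample tests $\phi_t$ with reference size $n-h$, we set
\begin{equation}\label{eq:scan}
\Phi(x)=\sum_{t=1}^h\frac{\phi_t(x_1,\dots,x_t,x_{h+1},\dots,x_n)}{t},\qquad
\psi(x)=1\wedge\frac{\Phi(x_1,\dots,x_n)+\Phi(x_n,\dots,x_1)}{\epsilon}.
\end{equation}
This is an averaged form of the usual scan over a geometric grid. It yields the second inequality of Theorem~\ref{thm:general}.

\subsection{Lower bound}
For the first inequality we must turn an arbitrary changepoint test $\psi$ into two-sample tests of much smaller level, without knowing $P$ and with only $t$ draws from $Q$. We do so by estimating the difference between the power and the level of $\psi$.

Let $N=n+h$, $x\in\mathcal X^N$ and $t\le h$. Let $T_t^+(x)$ be the average of $\psi(x_{\pi(1)},\dots,x_{\pi(n)})$ over all $\pi\in\mathfrak S_N$ that place $x_1,\dots,x_t$ in the first $t$ positions. Let $T_t^-(x)$ be the average over all $\pi$ that place them in the last $t$ positions, which $\psi$ does not see. Set $T_t=T_t^+-T_t^-$.

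\begin{proposition}\label{prop:hardy}
For every test $\psi$ on $\mathcal X^n$, all distributions $P,Q$ and all $t\le h$,
\[
Q^tP^{N-t}\,T_t=Q^tP^{n-t}\psi-P^n\psi,\qquad\text{and}\qquad \sum_{t=1}^h\frac{P^N T_t^2}{t}\le8\,\Var_{P^n}(\psi).
\]
\end{proposition}

The required tests are $\phi_t=(T_t)_+^2$. Replacing each average by an average over $M$ random permutations preserves the identity and adds at most $\log(8n)/M$ to the sum. Both directions of the reduction can thus be carried out in polynomial time, so computational lower bounds transfer as well.

\begin{corollary}\label{cor:level}
Let $h=\lfloor n/2\rfloor$ and $n\to\infty$, with $\mathcal P$, $d$ and $\rho$ depending on $n$.
\begin{enumerate}[label=\Alph*:]
\item Suppose that two-sample tests with reference size $n-h$ have level $o(1/\log n)$ over $\mathcal P$ and power $1-o(1)$ over $\mathcal A_t(\rho)$, uniformly in $t\le h$. Then $\mathcal M((1+\epsilon)\rho)\to0$ for every $\epsilon>0$.
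\item Suppose that there are priors $\nu_n$ on $\mathcal P$ with the following property. For any $t=t_n\in[\sqrt h,h]$, all two-sample tests with reference size $n+h$ and $\nu_n$-average level $O(1/\log n)$ have worst-case power $o(1)$ over $\mathcal A_t(\rho)$. Then $\mathcal M(\rho)\to1$.
\end{enumerate}
\end{corollary}

In part B, the prior may not depend on $t$. The next result shows that this restriction is real, and that the supremum in \eqref{eq:series} cannot be moved inside the sum.

\begin{proposition}\label{prop:example}
Let $\mathcal H$ be the class of centered laws on $\RR$ with $\EE|X|^3\le2$, and let $\mathcal P$ consist of those with unit variance. Let $d(Q,P)=|\Var_Q(X)-1|^3$ for $Q\in\mathcal H$, and $d=0$ otherwise. Then $\mathcal M(\rho)\le C\rho^{-1/2}$ for all $n$, with $C$ absolute. However, if $t\ge24\rho$, any two-sample test of level $a$ over $\mathcal P$ has worst-case power at most $ae^{6\rho}$ over $\mathcal A_t(\rho)$.
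\end{proposition}

Here a changepoint is detectable at constant signal strength, while testing at worst-case level $1/\log n$ requires $\rho\gtrsim\log\log n$.

\subsection{Changes on a short segment}
The same construction applies when the distribution changes and then changes back. The critical level is then $t/n$, and it is attained at all null distributions simultaneously.

\begin{proposition}\label{prop:segment}
Let $t\le n$ and $J=\lfloor n/t\rfloor$. For every test $\psi$ on $\mathcal X^n$ there is a statistic $T:\mathcal X^{2n}\to[-1,1]$ such that, for all $P$ and $Q$,
\[
Q^tP^{2n-t}\,T=\frac1J\sum_{j=1}^JP^{(j-1)t}Q^tP^{n-jt}\psi-P^n\psi,\qquad P^{2n}T^2\le\frac{8t}{n}\Var_{P^n}(\psi).
\]
\end{proposition}

\section{Results for covariance changes}\label{sec:cov}
We now take $\mathcal X=\RR^p$. The longer segment has law $P$ with covariance $\Sigma$, and the shorter segment has length $\Delta\le n/2$ and law $Q$ with covariance $\Sigma+D$. We impose the following assumption on both laws.

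\begin{assumption}\label{ass:kurt}
The random vector $X$ has mean zero, and $\EE(v^\top X)^4\le u\{\EE(v^\top X)^2\}^2<\infty$ for all $v\in\RR^p$.
\end{assumption}

This is implied by the directional sub-Gaussian condition used for the adaptive tests of \citet{moen}. Fix $u\ge4$. Let $\mathcal K$ be the class of laws satisfying Assumption~\ref{ass:kurt}, and let $\mathcal G\subset\mathcal K$ be the centered Gaussian laws. For $\ell\ge1$, define
\[
R_q^{\mathcal G}(\Sigma,\ell)=\norm{\Sigma}_2^2\,\ell^{1/q}\vee\op{\Sigma}^2\,\ell,\qquad
R_q^{\mathcal K}(\Sigma,\ell)=\norm{\Sigma}_2^2\,\ell^{1/q}\vee\norm{\Sigma}_q^2\,\ell .
\]
The test $\psi_\alpha$ in our second main result is defined in Section~\ref{sec:covupper}. It uses only the data and the level $\alpha$.

\begin{theorem}\label{thm:cov}
Fix $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and $u$, such that the following holds. Let $n\ge2$, $\alpha\in[e^{-\sqrt n},1)$ and $L=\log\log(8n)+\log(1/\alpha)$. Let $\Sigma$ be any positive definite matrix, $q\in\{2,4,6,\dots\}\cup\{\infty\}$ and $\mathcal C\in\{\mathcal G,\mathcal K\}$.
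\begin{enumerate}[label=\Alph*:]
\item The test $\psi_\alpha$ has level at most $\alpha$ for any i.i.d.\ data. It has power at least $1-\delta$ whenever $P,Q\in\mathcal C$, $\Delta\ge C\log(e/\alpha)$ and
\[
\Delta\norm{D}_q^2\ge C\,R_q^{\mathcal C}(\Sigma,L).
\]
\item There is $P\in\mathcal C$ with covariance $\Sigma$ such that every test with $P^n\psi\le\alpha$ has power at most $\alpha+\delta$ against some $Q^\Delta P^{n-\Delta}$ with $Q\in\mathcal C$, $\lfloor n/2\rfloor^{1/2}\le\Delta\le n/2$ and
\[
\Delta\norm{D}_q^2\ge c\,R_q^{\mathcal C}(\Sigma,L).
\]
\end{enumerate}
\end{theorem}

We make three remarks. First, in the operator norm the rate is $\Tr(\Sigma^2)\vee\op{\Sigma}^2L$ for both classes, and part B holds even when $P$ is known. For $\Sigma=\sigma^2I$ and fixed $\alpha$, this is the dense rate of \citet{moen}, now without the requirement $\Delta\gtrsim p$. For other matrices the gain can be polynomial. If $\Sigma$ has one eigenvalue $\sqrt p$ and all others equal to one, then $p\op{\Sigma}^2=p^2$ and $\op{\Sigma}\Tr(\Sigma)\asymp p^{3/2}$, while $\Tr(\Sigma^2)\asymp p$.

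Second, Gaussian data are not in general least favorable when $q<\infty$. For $\Sigma=I$, $q=2$ and $p\ge L$, the two rates are $p\sqrt L$ and $pL$. The laws that force the larger rate are mixtures of two Gaussians, and are themselves sub-Gaussian.

Third, the theorem has limits. It makes no use of sparsity, and we do not prove the upper bound for other finite values of $q$. Our observations are also identically distributed within segments, whereas \citet{moen} only requires equal covariances.

\subsection{Upper bound}\label{sec:covupper}
By Theorem~\ref{thm:general}, what we need is a two-sample test with the optimal dependence on its level. Let $Y_1,\dots,Y_{2\tau}\sim Q$ and $Y_1',\dots,Y_{2\tau}'\sim P$ be independent, and set $Z_i=Y_iY_i^\top-Y_i'Y_i'^\top$, so that $\EE Z_i=D$. For even $q$ we have $\Tr(D^{q-1}D)=\norm{D}_q^q$. We therefore estimate $D^{q-1}$ from one half of the data and test along this direction on the other half.

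Let $k=q-1$. Let $\bar Z_1,\dots,\bar Z_k$ be the means of $k$ disjoint batches of size $\lfloor\tau/k\rfloor$ taken from $Z_1,\dots,Z_\tau$, and define
\begin{equation}\label{eq:Ahat}
\widehat A_q=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\bar Z_{\pi(1)}\cdots\bar Z_{\pi(k)},\qquad \xi_{q,i}=\Tr(\widehat A_qZ_{\tau+i}),\quad i\in[\tau].
\end{equation}
Each batch holds only a fraction $1/k$ of the sample. Averaging over all orderings recovers this loss, which is essential because the operator norm requires $k$ to grow.

For $\ell\ge1$, let $\mathcal I(\ell)$ consist of $2$ and all even $q\ge4$ with $8^q\le\ell$. If $\tau\ge\ell$, define
\[
\phi_{\tau,\ell}=\max_{q\in\mathcal I(\ell)}\mathbf 1\Big\{\sum_{i=1}^\tau\xi_{q,i}>2\Big(\ell\sum_{i=1}^\tau\xi_{q,i}^2\Big)^{1/2}\Big\},
\]
and otherwise set $\phi_{\tau,\ell}=0$. For $q=2$ this is a cross U-statistic in the sense of \citet{kim}. Products over distinct observations are used to estimate traces of powers by \citet{kong}, and the calibration by symmetry goes back to \citet{efron}.

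\begin{proposition}\label{prop:upper}
If $P=Q$, then $\EE\phi_{\tau,\ell}\le e^{-\ell}$. Moreover, let $\Sigma$, $q$ and $\mathcal C$ be as in Theorem~\ref{thm:cov}, and let $P,Q\in\mathcal C$. Then $\EE\phi_{\tau,\ell}\ge1-\delta$ whenever $\tau\ge C\ell$ and $\tau\norm{D}_q^2\ge CR_q^{\mathcal C}(\Sigma,\ell)$, where $C$ depends only on $\delta$ and $u$.
\end{proposition}

Our changepoint test is $\psi_\alpha=\max_j\phi_{2^j,\ell_j}$, applied with $Y_i=X_i$ and $Y_i'=X_{n+1-i}$. Here $\ell_j=\log\{3(j+1)^2/\alpha\}$, and $j\ge0$ ranges over the integers with $2^{j+1}\le n/2$. The sum in \eqref{eq:Ahat} can be computed by recursion over subsets of $[k]$, using $k2^k$ matrix products. Since $2^k\le2\ell\le n$, the test runs in time polynomial in $n$ and $p$.

\subsection{Lower bound}
Thanks to Proposition~\ref{prop:hardy}, the lower bound only needs a calculation at one known location.

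\begin{proposition}\label{prop:lower}
For each $\eta\in(0,1)$ there is $c>0$ with the following property. Let $\Sigma$ be positive definite, $q\in[2,\infty]$, $\ell\ge1$ and $\mathcal C\in\{\mathcal G,\mathcal K\}$. There is $P\in\mathcal C$ with covariance $\Sigma$ such that, for every integer $t\ge\ell/4$, some mixture $\QQ_t$ of laws $Q^t$ with $Q\in\mathcal C$ and $t\norm{D}_q^2\ge cR_q^{\mathcal C}(\Sigma,\ell)$ satisfies
\[
\mathrm{TV}(\QQ_t,\widetilde\QQ_t)\le\eta\qquad\text{and}\qquad\chi^2(\widetilde\QQ_t\,\|\,P^t)\le\eta e^{\ell}
\]
for some law $\widetilde\QQ_t$.
\end{proposition}

These results also settle the case of a changed segment of length $t\le n/2$ at an unknown position. The rate is $R_q^{\mathcal C}(\Sigma,\ell)$ with $\ell=\log\{en/(\alpha t)\}$, provided $t\ge C\ell$. For the lower bound, use Proposition~\ref{prop:segment} in place of Proposition~\ref{prop:hardy} in the proof of Theorem~\ref{thm:cov}. For the upper bound, apply $\phi_{\tau,\ell'}$ with $\ell'=\log\{n^3/(\alpha\tau^3)\}$ to all pairs of distinct dyadic blocks of length $2\tau$. The levels sum to at most $\alpha$. For $2\tau\in(t/8,t/4]$, one block lies inside the segment and another lies outside it.

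\section{Proofs of main results}\label{sec:proofs}
\subsection{Proofs of results from Section~\ref{sec:general}}

\begin{proof}[Proof of Proposition~\ref{prop:hardy}]
Under $Q^tP^{N-t}$, each term of $T_t^+$ has mean $Q^tP^{n-t}\psi$. Since $N-t\ge n$, each term of $T_t^-$ has mean $P^n\psi$. This proves the identity.

For fixed $x$, let $\pi$ be uniform on $\mathfrak S_N$ and put $f(\pi)=\psi(x_{\pi(1)},\dots,x_{\pi(n)})$. For $|A|=s$, let $f_s(A;x)=\EE_\pi\{f\mid\pi([s])=A\}-\EE_\pi f$. Then
\[
T_t(x)=f_t([t];x)-f_{N-t}([N]\setminus[t];x).
\]
Now let $X\sim P^N$. By exchangeability, the law of $f_s(A;X)$ does not depend on $A$, so $A$ may be replaced by $\pi([s])$ in its second moment. The weights $w_s=N/\{s(N-s)\}$ satisfy $w_t=w_{N-t}\ge1/t$, and the indices $1,\dots,h,N-h,\dots,N-1$ are distinct. Lemma~\ref{lem:hardy}.A, applied conditionally on $X$, gives
\[
\sum_{t=1}^h\frac{P^NT_t^2}{t}\le2\sum_{s=1}^{N-1}w_s\,\EE f_s(\pi([s]);X)^2\le8\,\EE\,\Var(f\mid X)\le8\,\Var_{P^n}(\psi).\qedhere
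\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\psi$ have worst-case Type I and Type II errors $a$ and $b$. Set $\phi_t=(T_t)_+^2$, which uses $n+h-t$ of the reference observations. By Proposition~\ref{prop:hardy}, the weighted sum of the levels at any $P\in\mathcal P$ is at most $8\Var_{P^n}(\psi)\le8a$. By Jensen's inequality, the power of $\phi_t$ on $\mathcal A_t(\rho)$ is at least
\begin{equation}\label{eq:jensen}
(1-a-b)_+^2\ge1-2(a+b).
\end{equation}
Hence $\mathcal B(\rho,n+h)\le10(a+b)$, which proves the first inequality.

Conversely, let $\phi_1,\dots,\phi_h$ be tests for which the two terms defining $\mathcal B((1-\epsilon)\rho,n-h)$ equal $a$ and $b$. The test \eqref{eq:scan} has level at most $2a/\epsilon$. Suppose that the data have law $Q^{t_0}P^{n-t_0}$, with $t_0\le h$ and $(Q,P)\in\mathcal A_{t_0}(\rho)$. The set $J$ of integers in $[(1-\epsilon)t_0,t_0]$ has more than $\epsilon t_0$ elements, so $\psi\ge|J|^{-1}\sum_{t\in J}\phi_t$. For $t\in J$, the input of $\phi_t$ has law $Q^tP^{n-h}$, and $(Q,P)\in\mathcal A_t((1-\epsilon)\rho)$. Thus $\psi$ has power at least $1-b$. The law $P^{n-t_0}Q^{t_0}$ is handled by reversing time.
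\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Part A follows from Theorem~\ref{thm:general}, since $\sum_{t\le h}1/t\le\log(8n)$. For part B, note that for an absolute constant $c_0>0$ and all $n\ge2$,
\begin{equation}\label{eq:harmonic}
H=\sum_{\sqrt h\le t\le h}\frac1t\ge c_0\log(8n).
\end{equation}
Let $\psi$ have errors $a$ and $b$. Integrating Proposition~\ref{prop:hardy} against $\nu_n$, we find $t\in[\sqrt h,h]$ for which $(T_t)_+^2$ has average level at most $2/H$. Its worst-case power is at least $(1-a-b)_+^2$ by \eqref{eq:jensen}, and so $(1-a-b)_+\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
We use the truncation argument of \citet{baum}. For a law in $\mathcal H$, let $Y=X^2-\EE X^2$, so that $\EE|Y|^{3/2}$ is bounded by an absolute constant. Let $S_t$ be a sum of $t$ independent copies of $Y$. Split $Y$ according to whether $|Y|\le x$, center both parts, and apply the inequalities of Chebyshev and Markov. This gives
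\[
\PP(|S_t|\ge x)\le4t\,\EE\{(Y/x)^2\wedge|Y/x|\}.
\]
Take $x_t=\rho^{1/3}t^{2/3}/2$. Since $z^2\wedge z\le z^{3/2}$, we have $\PP(|S_t|\ge x_t)\lesssim\rho^{-1/2}$. Since $\int_0^\infty(y^2t^{-4/3}\wedge yt^{-2/3})\,dt=6y^{3/2}$, we also have $\sum_tt^{-1}\PP(|S_t|\ge x_t)\lesssim\rho^{-1/2}$. On $\mathcal A_t(\rho)$ it holds that $t|\Var_Q(X)-1|\ge2x_t$. The tests $\phi_t=\mathbf 1\{|\sum_{i\le t}(X_i^2-1)|\ge x_t\}$ therefore show that $\mathcal B(\rho,m)\lesssim\rho^{-1/2}$. Theorem~\ref{thm:general} with $\epsilon=1/2$ proves the first claim.

For the second claim, let $\theta=3\rho/t\le1/8$ and $z^2=(1-\theta^{1/3})/(1-\theta)$. Let $Q$ be uniform on $\{\pm z\}$, let $Q'$ be uniform on $\{\pm\theta^{-1/3}\}$, and let $P=(1-\theta)Q+\theta Q'$. Then $P\in\mathcal P$, $Q\in\mathcal H$ and $1-z^2\ge\frac34\theta^{1/3}$, so $(Q,P)\in\mathcal A_t(\rho)$. Finally, $Q^t\le(1-\theta)^{-t}P^t\le e^{6\rho}P^t$.
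\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
Take $N=2n$ and define $f$ as above. For $j\le J$, let $I_j=\{(j-1)t+1,\dots,jt\}$ and $I_{J+j}=n+I_j$. Put $g_j(x)=\EE_\pi\{f\mid\pi(I_j)=[t]\}-\EE_\pi f$ and $T=J^{-1}\sum_{j\le J}(g_j-g_{J+j})$. The mean of $T$ is computed as in Proposition~\ref{prop:hardy}. By the Cauchy--Schwarz inequality, exchangeability and Lemma~\ref{lem:hardy}.B,
\[
P^NT^2\le\frac2J\sum_{j=1}^{2J}P^Ng_j^2\le\frac4J\Var_{P^n}(\psi).
\]
It remains to note that $J\ge n/(2t)$.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:cov}}
The following notation is used in the next proof and in Lemmas~\ref{lem:moments}--\ref{lem:product}. Let $W,W',W_1,W_2,\dots$ be independent draws from $(P+Q)/2$, independent of the data. This law satisfies Assumption~\ref{ass:kurt} with $\kappa=2u$ in place of $u$. Set
\[
\Omega=\EE WW^\top=\Sigma+D/2,\qquad F=\norm{\Omega}_2,\qquad\lambda=\op{\Omega},\qquad r=F^2/\lambda^2\ge1.
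\]
For any fixed matrix $A$,
\begin{equation}\label{eq:dom}
\Var\{\Tr(AZ_1)\}\le2\,\EE(W^\top AW)^2 .
\end{equation}
For even $q$, let $v_q=\Var\{\Tr(D^{q-1}Z_1)\}/\norm{D}_q^{2q-2}$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We begin with the Type I error. If $P=Q$, then conditionally on $\widehat A_q$ the $\xi_{q,i}$ are independent and symmetric. Conditioning also on their absolute values, Hoeffding's inequality bounds the rejection probability for each $q$ by $e^{-2\ell}$. Since $|\mathcal I(\ell)|\le e^\ell$, the first claim follows.

We turn to the power. Let $M$ be a large constant depending only on $\delta$ and $u$. Call $q$ \emph{good} if $q\in\mathcal I(\ell\wedge r)$ and
\begin{equation}\label{eq:good}
\tau\norm{D}_q^2\ge M\{F^2\ell^{1/q}+(\lambda^2+v_q)\ell\}.
\end{equation}

\textbf{Step 1.} We show that the power is at least $1-\delta$ if $\tau\ge M\ell$ and some $q$ is good. In this step, implicit constants depend only on $u$. By scale invariance we may assume $\norm{D}_q=1$. Let $\mu$ and $s^2$ be the mean and variance of $\xi_{q,1}$ given $\widehat A_q$.

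In the notation of Lemma~\ref{lem:product}, \eqref{eq:good} gives $y^2\le C_1/(M\ell^{1/q})$ and $y^2/r\le C_1/(M\ell)$. For $M\ge16C_1$, the lemma applies and $S^2\le16C_1/(M\ell)$. We also have $v_q/\tau\le1/(M\ell)$ and $q^2\le4\ell$. Using \eqref{eq:dom}, we obtain
\[
\EE(\mu-1)^2\lesssim\frac1M,\qquad\EE s^2\le2v_q+4\tau S^2\lesssim\frac{\tau}{M\ell}.
\]
For $M$ large, with probability at least $1-\delta/2$ we thus have $\mu\ge1/2$ and $s^2\lesssim\tau/(\delta M\ell)$. On this event $\mu^2+s^2\lesssim\mu^2\tau/(\delta M\ell)$, because $\tau\ge M\ell$. Conditionally on $\widehat A_q$, the inequalities of Chebyshev and Markov then give
\[
\PP\Big(\sum_i\xi_{q,i}<\frac{\tau\mu}2\Big)+\PP\Big(4\ell\sum_i\xi_{q,i}^2\ge\frac{\tau^2\mu^2}4\Big)\le\frac{4s^2+16\ell(\mu^2+s^2)}{\tau\mu^2}\lesssim\frac1{\delta M}.
\]
This is at most $\delta/2$ for $M$ large. The test rejects when neither event occurs.

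\textbf{Step 2.} We show that a good order exists if $C$ is large enough. By \eqref{eq:dom}, Lemma~\ref{lem:moments}.A and H\"older's inequality, every even $q$ satisfies
\[
v_q\le2\kappa\{\Tr(|D|^{q-1}\Omega)\}^2/\norm{D}_q^{2q-2}\le2\kappa\norm{\Omega}_q^2 .
\]
For Gaussian laws, both covariances have operator norm at most $2\lambda$, so $\Var\{\Tr(AZ_1)\}\le16\lambda^2\norm{A}_2^2$ for symmetric $A$. As $\norm{D^{q-1}}_2\le\norm{D}_q^{q-1}$, we then have $v_q\le16\lambda^2$.

If $\norm{D}_2\ge\norm{\Sigma}_2$, then $F\le2\norm{D}_2$, and the order $2$ is good because $\tau\ge C\ell$. Otherwise $F\le2\norm{\Sigma}_2$. Now let $q$ be as in the statement, and put $q^*=\infty$ if $\mathcal C=\mathcal G$ and $q^*=q$ if $\mathcal C=\mathcal K$. Since $\norm{\Omega}_{q^*}\le\norm{\Sigma}_{q^*}+\norm{D}_q$, the hypotheses give
\begin{equation}\label{eq:omega}
\tau\norm{D}_q^2\ge\frac C8\big(F^2\ell^{1/q}+\norm{\Omega}_{q^*}^2\ell\big).
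\end{equation}
Write $\bar r=\ell\wedge r$. If $q\in\mathcal I(\bar r)$, then $q$ is good. If not, let $q_1=\max\mathcal I(\bar r)<q$. Then $\bar r<8^{q_1+2}\le64^{q_1}$, and hence
\[
\ell^{1/q_1}\le64\,\ell/\bar r,\qquad\norm{\Omega}_{q_1}^2\le\lambda^2r^{2/q_1}\le64^2F^2/\bar r .
\]
At the order $q_1$, the expression in braces in \eqref{eq:good} is therefore at most a constant depending on $u$ times $F^2\ell/\bar r=F^2\vee\lambda^2\ell$. Since $\norm{D}_{q_1}\ge\norm{D}_q$, \eqref{eq:omega} shows that $q_1$ is good.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Since $e^{\eta\ell}-1\le\eta e^\ell$, it suffices to obtain $1+\chi^2\le e^{\eta\ell}$. We distinguish three cases, according to which term attains the maximum in $R_q^{\mathcal C}(\Sigma,\ell)$. The case does not depend on $t$. In the first two cases we take $\QQ_t=\widetilde\QQ_t=Q^t$ and $\epsilon^2=\eta\ell/(8t)\le1/2$.

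\textbf{Case 1: the term $\op{\Sigma}^2\ell$ in $R_q^{\mathcal G}$.} Let $P=\mathrm N(0,\Sigma)$, and obtain $Q$ by multiplying the largest eigenvalue of $\Sigma$ by $1+\epsilon$. Then $\norm{D}_q=\epsilon\op{\Sigma}$ and $1+\chi^2(Q^t\|P^t)=(1-\epsilon^2)^{-t/2}\le e^{\eta\ell}$.

\textbf{Case 2: the term $\norm{\Sigma}_q^2\ell$ in $R_q^{\mathcal K}$.} Let $Q=\frac{1-\epsilon}2\mathrm N(0,\Sigma/2)+\frac{1+\epsilon}2\mathrm N(0,3\Sigma/2)$, and let $P$ be the same mixture with $\epsilon=0$. Both laws satisfy Assumption~\ref{ass:kurt} with constant $15/4$, and $D=\epsilon\Sigma/2$. Revealing the mixture labels shows that $1+\chi^2(Q^t\|P^t)\le(1+\epsilon^2)^t\le e^{\eta\ell}$.

\textbf{Case 3: the term $\norm{\Sigma}_2^2\ell^{1/q}$.} Rescale so that $\norm{\Sigma}_2=1$, and let $k=\lfloor\sqrt\ell\rfloor\le2t$. In this case $\op{\Sigma}^2\le\ell^{1/q-1}\le1/k$. Let $G\in\RR^{p\times k}$ and $U\in\RR^{t\times k}$ have independent standard Gaussian entries. For $K\ge1$, define
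\[
\mathcal E_G=\{\op{\Sigma G}\le K,\ \norm{\Sigma G}_2^2\ge k/K\},\qquad\mathcal E_U=\{\op{U}\le K\sqrt t\}.
\]
The Chevet--Gordon inequality \citep{gordon} states that $\EE\op{BG}\le\norm{B}_2+\sqrt k\op{B}$ for any fixed $B$. Hence $\EE\op{\Sigma G}\le2$ and $\EE\op{U}\le3\sqrt t$. Moreover, $\norm{\Sigma G}_2^2/k$ is a convex combination of $\chi_1^2$ variables, so by convexity its moment of order $-1/4$ is bounded by an absolute constant. We can thus choose $K=K(\eta)$ so that both events have probability at least $1-\eta/16$.

Let $P=\mathrm N(0,\Sigma)$, $\theta^2=\eta/(2K^4t)$ with $\theta>0$, and $D=\theta\Sigma GG^\top\Sigma$. Let $\QQ_t$ be the mixture of $\mathrm N(0,\Sigma+D)^t$ with $G$ conditioned on $\mathcal E_G$. Since $D$ has rank at most $k$, on this event
\[
\norm{D}_q\ge k^{1/q-1}\Tr(D)\ge\theta k^{1/q}/K,\qquad\text{so that}\qquad t\norm{D}_q^2\ge\frac{\eta}{4K^6}\,\ell^{1/q}.
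\]
Under $\QQ_t$, the matrix with rows $\Sigma^{-1/2}X_i$ is distributed as a standard Gaussian matrix plus the independent shift $\sqrt\theta\,UG^\top\Sigma^{1/2}$. Define $\widetilde\QQ_t$ by also conditioning $U$ on $\mathcal E_U$, so that $\mathrm{TV}(\QQ_t,\widetilde\QQ_t)\le\eta$.

For a mixture of Gaussian shifts, $1+\chi^2$ is the expected exponential of the inner product of two independent shifts. With $(G',U')$ an independent copy of $(G,U)$, this gives
\[
1+\chi^2(\widetilde\QQ_t\|P^t)\le(1-\eta/16)^{-4}\,\EE\big[\mathbf 1_{\mathcal E_G}\mathbf 1_{\mathcal E_U}\exp\{\theta\,\Tr(U'G'^\top\Sigma GU^\top)\}\big].
\]
The prefactor is at most $e^{\eta/2}$. On $\mathcal E_U$, integrating over $U'$ gives at most $\exp\{\theta^2K^2t\norm{G'^\top\Sigma G}_2^2/2\}$. On $\mathcal E_G$, integrating this over $G'$ gives
\[
\det(I_k-\theta^2K^2t\,G^\top\Sigma^2G)^{-k/2}\le(1-\eta/2)^{-k^2/2}\le e^{\eta\ell/2}.\qedhere
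\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
The level of $\psi_\alpha$ is at most $\sum_je^{-\ell_j}\le\alpha$. Reversing time changes the signs of both $Z_i$ and $\widehat A_q$ and leaves the test unchanged, so we may assume that the shorter segment comes first. Choose $\tau=2^j\in(\Delta/4,\Delta/2]$. Then $\ell_j\le\log\{3(\log_2\Delta)^2/\alpha\}\le4L$. The ratio $\tau/\ell_j$ exceeds any given constant once $\Delta\ge C\log(e/\alpha)$ with $C$ large. Part A now follows from Proposition~\ref{prop:upper}.

For part B, let $h=\lfloor n/2\rfloor$, and take $P$ from Proposition~\ref{prop:lower} with $\ell=L$. For $t\ge\sqrt h$ we have $L\le2\sqrt n\le4t$. If $P^n\psi\le\alpha$, then Proposition~\ref{prop:hardy} and \eqref{eq:harmonic} give $t\in[\sqrt h,h]$ with $P^NT_t^2\le8\alpha/H\le8e^{-L}/c_0$. Since $P^NT_t=0$ and $|T_t|\le1$, the Cauchy--Schwarz inequality yields
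\[
\QQ_tP^{n-t}\psi-P^n\psi=\QQ_tP^{N-t}T_t\le2\eta+\big\{\chi^2(\widetilde\QQ_t\|P^t)\,P^NT_t^2\big\}^{1/2}\le2\eta+(8\eta/c_0)^{1/2}.
\]
Choose $\eta$ so that the right-hand side is at most $\delta$. Then some component of the mixture has power at most $\alpha+\delta$.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}
For linear permutation statistics, part A of the next lemma is a discrete Hardy inequality. The correlation bound \eqref{eq:maxcor} in its proof is classical. It is a finite-population analog of the bound of \citet{dks}, and we derive it from the commutation relation for up and down operators \citep[cf.][]{stanley}.

\begin{lemma}\label{lem:hardy}
Let $\pi$ be uniform on $\mathfrak S_N$ and let $f$ be a real function of $\pi$. For $I\subseteq[N]$, let $f_I=\EE\{f\mid\pi(I)\}-\EE f$, where $\pi(I)$ is an unordered set.
\begin{enumerate}[label=\Alph*:]
\item We have $\displaystyle\sum_{t=1}^{N-1}\frac N{t(N-t)}\,\EE f_{[t]}^2\le4\,\Var(f)$.
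\item If $I_1,\dots,I_J$ are disjoint sets of size $t\le N/2$, then $\sum_j\EE f_{I_j}^2\le2\,\Var(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Write $A_t=\pi([t])$. We claim that, for $1\le s\le t\le N-1$, the correlation between a function of $A_s$ and a function of $A_t$ is at most
\begin{equation}\label{eq:maxcor}
\varrho_{st}=\varrho_{ts}=\Big\{\frac{s(N-t)}{t(N-s)}\Big\}^{1/2}.
\end{equation}
Let $U_s$ map functions on $s$-sets to functions on $(s+1)$-sets by $(U_sg)(B)=\sum_{A\subset B}g(A)$. Comparing entries gives $U_s^\top U_s=U_{s-1}U_{s-1}^\top+(N-2s)I$. Both $U_s$ and $U_s^\top$ preserve the property of summing to zero. Let $\nu_s$ be the squared norm of $U_s$ on functions with this property. Then $\nu_0=0$ and $\nu_s\le\nu_{s-1}+N-2s$, so $\nu_s\le s(N-s-1)$.

We have $\EE\{g(A_s)\mid A_{s+1}\}=(U_sg)(A_{s+1})/(s+1)$. On centered functions, this operator therefore has squared $L^2$ norm at most
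\[
\frac{s(N-s-1)}{(s+1)^2}\binom Ns\Big/\binom N{s+1}=\varrho_{s,s+1}^2 .
\]
The sets $A_t$ form a Markov chain, and multiplying these bounds proves the claim.

\textbf{Step 2.} We use Schur's test. Let $g_j$ be orthogonal projections of $f-\EE f$ whose correlations are bounded by symmetric numbers $\varrho_{ij}\ge0$. Suppose that the weights $w_j\ge0$ satisfy $\sum_iw_i\varrho_{ij}\le K$ for all $j$. Put $V=\sum_jw_j\EE g_j^2=\EE\{(f-\EE f)\sum_jw_jg_j\}$. Then
\[
V^2\le\Var(f)\sum_{i,j}w_iw_j\varrho_{ij}\,\frac{\EE g_i^2+\EE g_j^2}2\le KV\,\Var(f),
\]
and so $V\le K\Var(f)$.

\textbf{Step 3.} For part B, if $i\ne j$ then $(\pi(I_i),[N]\setminus\pi(I_j))$ is distributed as $(A_t,A_{N-t})$. Step 2 applies with unit weights and $K=1+(J-1)t/(N-t)\le2$.

For part A, let $\gamma(s)=\sqrt{s(N-s)}$, $w_s=N/\gamma(s)^2$ and $G(s,t)=(s\wedge t)\{N-(s\vee t)\}/N$. Then $\varrho_{st}=NG(s,t)/\{\gamma(s)\gamma(t)\}$. The function $-\gamma''=N^2/(4\gamma^3)$ is convex on $(0,N)$, so
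\[
\frac{N^2}{4\gamma(s)^3}\le-\int_{-1}^1(1-|x|)\gamma''(s+x)\,dx=2\gamma(s)-\gamma(s-1)-\gamma(s+1).
\]
As $G$ is the Green function of the negative second difference with zero boundary values,
\[
\sum_sw_s\varrho_{st}\le\frac4{\gamma(t)}\sum_sG(s,t)\{2\gamma(s)-\gamma(s-1)-\gamma(s+1)\}=4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\Theta=\EE W^{\otimes4}$, and let $\Theta_j$ denote this tensor viewed as a linear map from $(\RR^p)^{\otimes j}$ to $(\RR^p)^{\otimes(4-j)}$.
\begin{enumerate}[label=\Alph*:]
\item If $A\succcurlyeq0$, then $\EE(W^\top AW)^2\le\kappa\{\Tr(A\Omega)\}^2$.
\item If $B$ is symmetric, then $\{\EE(W^\top BW')^4\}^{1/2}\le\kappa\,\Tr(B^2\Omega^2)$.
\item We have $\op{\Theta_j}\le\kappa F^2$ for $0\le j\le4$, and $\op{\Theta_j}\le\kappa F^2r^{-1/4}$ for $j\in\{1,3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part A follows from the spectral decomposition of $A$ and Minkowski's inequality. For part B, condition on $W'$ and then use part A, to obtain
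\[
\EE(W^\top BW')^4\le\kappa\,\EE(W'^\top B\Omega BW')^2\le\kappa^2\{\Tr(B\Omega B\Omega)\}^2\le\kappa^2\{\Tr(B^2\Omega^2)\}^2 .
\]
In particular, the squared Euclidean norm of $\Theta$ is $\EE(W^\top W')^4\le\kappa^2F^4$. For a unit vector $v$, H\"older's inequality gives
\[
\norm{\Theta_1v}^2=\EE\{(v^\top W)(v^\top W')(W^\top W')^3\}\le\sqrt\kappa\,\lambda\,(\kappa F^2)^{3/2}=\kappa^2F^4r^{-1/2}.
\]
Finally, $\Theta_3$ is the transpose of $\Theta_1$.
\end{proof}

In the last two lemmas, we assume that $q\in\mathcal I(r)$ and $\norm{D}_q=1$, and we write $\zeta=r^{-1/q}$. Let $\Lambda_m$ be the set of vectors $a$ of $m$ non-negative integers with sum $q-m$. For $a\in\Lambda_m$, define
\[
K_a(M_1,\dots,M_m)=\Tr(M_1D^{a_1}\cdots M_mD^{a_m}),\qquad\omega(a)=\sum_{l=1}^m\Big(a_l\wedge\frac q2\Big)\le q .
\]
With $V_i=W_iW_i^\top$, set
\[
\Gamma_a=\sum_{\pi\in\mathfrak S_m}\big|\EE\{K_a(V_1,\dots,V_m)K_a(V_{\pi(1)},\dots,V_{\pi(m)})\}\big|.
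\]
The point of the next lemma is that these $m!$ terms cost only an exponential factor.

\begin{lemma}\label{lem:perm}
For $2\le m\le q$ and $a\in\Lambda_m$, we have $\Gamma_a\le(C_0\kappa F^2)^m\zeta^{2\omega(a)}$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We bound each term in two ways.

\textbf{Step 1.} With indices taken modulo $m$, we have $K_a(V_1,\dots,V_m)=\prod_lW_l^\top D^{a_l}W_{l+1}$. Its second moment is the trace of a product of $m\ge2$ integral operators with kernels $(x^\top D^{a_l}x')^2$. This is at most the product of their Hilbert--Schmidt norms, and hence at most $\kappa^m\prod_l\Tr(D^{2a_l}\Omega^2)$ by Lemma~\ref{lem:moments}.B.

In an eigenbasis of $D$, we have $\Tr(D^{2j}\Omega^2)=\sum_i|d_i|^{2j}b_i$, where $0\le b_i\le\lambda^2$, $\sum_ib_i=F^2$ and $\sum_i|d_i|^q=1$. For $2j\ge q$ this is at most $\lambda^2=F^2\zeta^q$. For $2j<q$, H\"older's inequality bounds it by $F^2(\lambda^2/F^2)^{2j/q}=F^2\zeta^{2j}$. By the Cauchy--Schwarz inequality, every term of $\Gamma_a$ is thus at most $(\kappa F^2)^m\zeta^{2\omega(a)}$.

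\textbf{Step 2.} Call $l\in\{2,\dots,m-1\}$ a \emph{turn} of $\pi$ if $\pi(l)$ is larger than both, or smaller than both, of $\pi(l-1)$ and $\pi(l+1)$. We claim that a permutation with $z$ turns contributes at most $(\kappa F^2)^mr^{-(z-2)/4}$.

The expectation is the contraction of a tensor network on the vertex set $[m]$. Each vertex carries a copy of $\Theta$. The $2m$ edges are those of the cycles $(1,\dots,m)$ and $(\pi(1),\dots,\pi(m))$. No edge is a loop, and each carries a power of $D$, which has operator norm at most one. Contract the vertices in increasing order. After vertex $i$, the partial contraction is a tensor indexed by the edges leaving $[i]$. A vertex with $j$ edges to earlier vertices acts on this tensor as $\Theta_j$ tensored with an identity. It therefore multiplies the Euclidean norm by at most $\op{\Theta_j}$.

If $l$ is a turn and $\pi(l)\notin\{1,m\}$, then the vertex $\pi(l)$ has one earlier neighbor in the first cycle, and zero or two in the second. Hence $j\in\{1,3\}$ for at least $z-2$ vertices, and Lemma~\ref{lem:moments}.C proves the claim.

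\textbf{Step 3.} If $z\ge10$, then $q>2$, so $r\ge8^m$. Since $r^{-2}\le\zeta^{2\omega(a)}$, Steps 1 and 2 together bound every term by $(\kappa F^2)^m\zeta^{2\omega(a)}8^{-m(z-10)_+/4}$. A permutation with $z$ turns splits into $z+1$ monotone runs of alternating directions. It is determined by the first direction and the run containing each value, so there are at most $2(z+1)^m$ such permutations. Finally,
\[
\sum_{z\ge0}2(z+1)^m8^{-m(z-10)_+/4}\le2\Big\{\sum_{z\ge0}(z+1)8^{-(z-10)_+/4}\Big\}^m\le C_0^m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:product}
Let $C_1=4eC_0\kappa$, $y=(C_1F^2/\tau)^{1/2}$ and $S=(2y)^q+2yr^{-1/2}$. If $\tau\ge q-1$ and $y\le1/4$, then
\[
\EE\{W^\top(\widehat A_q-D^{q-1})W\}^2\le\tau S^2,\qquad\EE\{\Tr(\widehat A_qD)-1\}^2\le q^2\big\{(2v_q/\tau)^{1/2}+S\big\}^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first show that
\begin{equation}\label{eq:S}
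\sum_{m=2}^q\sum_{a\in\Lambda_m}(4e/\tau)^{m/2}\Gamma_a^{1/2}\le\sum_{m=2}^qy^m\sum_{a\in\Lambda_m}\zeta^{\omega(a)}\le S .
\end{equation}
The first inequality is Lemma~\ref{lem:perm}. For $q=2$ the middle expression equals $y^2$. For $q\ge4$ we have $\zeta\le1/8$, and hence $(2\zeta)^{q-1}\le\zeta^{q/2}=r^{-1/2}$. The vectors $a$ with all entries at most $q/2$ contribute at most
\[
\sum_m\binom{q-1}{m-1}y^m\zeta^{q-m}\le y(y+\zeta)^{q-1}\le(2y)^q+yr^{-1/2}.
\]
Every other vector has exactly one entry above $q/2$. These vectors contribute at most
\[
r^{-1/2}\sum_{m\ge2}my^m(1-\zeta)^{-(m-1)}\le yr^{-1/2}\sum_{m\ge2}m(2/7)^{m-1}\le yr^{-1/2}.
\]

\textbf{Step 2.} Let $k=q-1$, $b=\lfloor\tau/k\rfloor\ge\tau/(2k)$ and $E_i=\bar Z_i-D$. Write $(k)_j=k!/(k-j)!$, which is at least $(k/e)^j$. Expanding \eqref{eq:Ahat} gives
\[
\widehat A_q-D^k=\sum_{j=1}^k\sum_{a\in\Lambda_{j+1}}B_a,\qquad B_a=\frac1{(k)_j}\sum_{i_1,\dots,i_j}D^{a_1}E_{i_1}D^{a_2}\cdots E_{i_j}D^{a_{j+1}},
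\]
where the indices $i_1,\dots,i_j\in[k]$ are distinct. Thus $W^\top B_aW$ is the average of $K_a(WW^\top,E_{i_1},\dots,E_{i_j})$. Terms with different index sets are orthogonal, since the $E_i$ are independent and centered.

By \eqref{eq:dom}, we have $\EE\{\Tr(AE_i)\}^2\le(2/b)\,\EE\{\Tr(AV_i)\}^2$ for every $A$. In the second moment of a multilinear form, we may therefore replace the $E_i$ by the $V_i$ one at a time, at the cost of a factor $2/b$ each. It follows that
\begin{align}
\EE(W^\top B_aW)^2&\le\frac{\binom kj}{(k)_j^2}\Big(\frac2b\Big)^j\,\EE\Big\{\sum_{\pi\in\mathfrak S_j}K_a(WW^\top,V_{\pi(1)},\dots,V_{\pi(j)})\Big\}^2\notag\\
&\le\frac{(2/b)^j}{(k)_j}\,\Gamma_a\le\Big(\frac{4e}\tau\Big)^j\Gamma_a.\label{eq:Ba}
\end{align}
Here the second inequality uses that the expectation on the first line is at most $j!\,\Gamma_a$. Minkowski's inequality and \eqref{eq:S}, with $m=j+1$, prove the first bound.

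\textbf{Step 3.} Since $\Tr(D^q)=1$, the quantity $\Tr(\widehat A_qD)-1$ is the sum of the terms $\Tr(B_aD)$. Those with $j=1$ add up to $\sum_{i\le k}\Tr(D^kE_i)$, whose second moment is $kv_q/b\le2q^2v_q/\tau$.

For $j\ge2$, the term $\Tr(B_aD)$ is the average of $K_{a'}(E_{i_1},\dots,E_{i_j})$, where
\[
a'=(a_2,\dots,a_j,\,a_{j+1}+1+a_1)\in\Lambda_j .
\]
The argument for \eqref{eq:Ba} bounds its second moment by $(4e/\tau)^j\Gamma_{a'}$. Each $a'$ arises from at most $q$ vectors $a$. Minkowski's inequality and \eqref{eq:S}, now with $m=j$, prove the second bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Baum and Katz(1965)]{baum} Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.} 120, 108--123.
\bibitem[Cai and Ma(2013)]{caima} Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
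\bibitem[Dembo et~al.(2001)]{dks} Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.
\bibitem[Duchi and Haque(2024)]{duchi} Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.
\bibitem[Efron(1969)]{efron} Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
\bibitem[Farrell(1964)]{farrell} Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} 35, 36--72.
\bibitem[Gerber and Polyanskiy(2022)]{gerber} Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
\bibitem[Gordon(1985)]{gordon} Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.
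\bibitem[Kim and Ramdas(2024)]{kim} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\bibitem[Koltchinskii and Lounici(2017)]{kl} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.
\bibitem[Kong and Valiant(2017)]{kong} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.
\bibitem[Li and Chen(2012)]{lichen} Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} 40, 908--940.
\bibitem[Li et~al.(2023)]{li} Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\bibitem[Liu et~al.(2021)]{liu} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
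\bibitem[Moen(2024)]{moen} Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\bibitem[Pilliat et~al.(2023)]{pilliat} Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.
\bibitem[Stanley(1988)]{stanley} Stanley, R. P. (1988). Differential posets. \emph{J. Amer. Math. Soc.} 1, 919--961.
\bibitem[Verzelen et~al.(2023)]{verzelen} Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.
\bibitem[Wang et~al.(2021)]{wang} Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. \emph{Bernoulli} 27, 554--575.
\end{thebibliography}
\end{document}
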